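# SHARP CONDITION NUMBER THRESHOLDS FOR ERROR BOUNDS IN RESOURCE-SHARING GENERALIZED NASH EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov and Solodov obtained a Lipschitzian error bound for the KKT system of a generalized Nash equilibrium problem under a rank condition at the solution. We determine how far such conditions can be dispensed with in the basic resource-sharing model. Each of $N$ players has a strongly convex $C^2$ cost of condition number at most $\kappa_j$, depending on that player's own variable $x^j\in\mathbb R^m$, and the only constraint is $x^1+\dots+x^N\le b$. If the $\min\{N,m\}$ largest of the numbers $((\kappa_j-1)/(\kappa_j+1))^2$ sum to less than one, the error bound holds globally, with no regularity assumption. Otherwise, some $C^\infty$ game in this class has a solution with no Hölder error bound at all. For two players, $m\ge2$ and a common bound on the condition numbers, the threshold is $3+2\sqrt2$.

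We also find the supremum of the exponents guaranteed for almost every $b$, which is an explicit step function of the common bound. When this supremum is less than one, we determine the smoothness that restores exponent one. Below that smoothness, failure can persist under all small canonical perturbations, and the LP-Newton method can stall arbitrarily close to a solution.

## 1 Introduction

We study the generalized Nash equilibrium problem (GNEP) in which $N\ge2$ players share $m$ resources, and player $j$ solves

$$
\text{minimize}_{x^j\in\mathbb R^m}\ \ f_j(x^j)-\langle a^j,x^j\rangle\qquad\text{subject to}\ \ x^1+\dots+x^N\le b. \tag{1.1}
$$

Here $\sigma=(a^1,\dots,a^N,b)$ is the parameter of canonical perturbations. Except in Proposition 3.1, which allows coupled costs, we assume that $f_j\in C^2(\mathbb R^m)$ and that

$$
\alpha_jI\preceq f_j''(\cdot)\preceq\beta_jI,\qquad 0<\alpha_j\le\beta_j .
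$$

We call $\kappa_j=\beta_j/\alpha_j$ the condition number of player $j$. The standard model example of a GNEP, [7, Example 1.1] or [12, Example 3.1], has this form with $N=2$ and $m=1$.

Let $w(x)=b-\sum_jx^j$. The equilibria are exactly the primal parts of the solutions $u=(x,\mu)$ of the Karush–Kuhn–Tucker (KKT) system

$$
f_j'(x^j)+\mu^j=a^j,\quad \mu^j\ge0,\quad w(x)\ge0,\quad\langle\mu^j,w(x)\rangle=0,\qquad j=1,\dots,N. \tag{1.2}
$$

Denote its solution set by $\bar U=\bar U(\sigma)$ and its natural residual by

$$
\Phi(u)=\big(f_j'(x^j)+\mu^j-a^j,\ \min\{\mu^j,w(x)\}\big)_{j=1}^N .
$$

The *error bound with exponent* $\theta\in(0,1]$ holds at $\bar u\in\bar U$ if

$$
\operatorname{dist}(u,\bar U)=O(\|\Phi(u)\|^\theta)\quad\text{as }u\to\bar u. \tag{1.3}
$$

For quadratic costs and affine constraints, (1.3) always holds with $\theta=1$ [6, Theorem 8]. For other costs, the results we know of impose regularity at the unknown solution. Izmailov and Solodov [12, Theorem 3.1] require a certain matrix to have full row rank. They point out that constraint qualifications for the branches of the complementarity system would also suffice. Related nonsingularity, rank and constant rank conditions appear in [3, 4, 6, 8]. The recent work [18] gives stability criteria in terms of generalized derivatives at a solution, treating shared constraints with equal multipliers.

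By contrast, a strongly monotone Lipschitzian variational inequality has a global error bound whatever its condition number [14]. It is therefore natural to ask whether strong convexity can replace the rank condition of [12], at least for (1.1). We show that it can, up to an exact limit.

Number the players so that $\kappa_1\ge\dots\ge\kappa_N$, and set

$$
k=\min\{N,m\},\qquad \delta_j=\frac{\kappa_j-1}{\kappa_j+1},\qquad \Delta_\ell=(\delta_1^2+\dots+\delta_\ell^2)^{1/2},\qquad K_s=\frac{\sqrt s+1}{\sqrt s-1},
$$

with $K_1=\infty$. If $\Delta_k<1$, a Lipschitzian error bound holds on the whole space, for every $\sigma$. If $\Delta_k\ge1$, every exponent can fail, even for $C^\infty$ costs. For equal condition numbers, the threshold is thus $K_k$. The positive result uses the special constraint in (1.1). The negative one applies to every class of GNEPs containing these games.

One may still hope that failures disappear after a random perturbation, as in the genericity theory for optimization [17] and for GNEPs [2]. Here the other numbers $K_s$ enter. Consider all games with condition numbers below $\kappa$, where $K_s<\kappa\le K_{s-1}$ and $2\le s\le k$. We show that the supremum of the exponents guaranteed at all solutions for almost every $b$ is $1/q$, where

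$$
q=N(m-s+1)-m+1. \tag{1.4}
$$

For $q\ge2$, smoothness $C^{q,\tau}$ with $\tau<1$ does not improve this, while $C^{q,1}$ gives exponent one.

Several ingredients come from earlier work. Describing equilibria by weights on the multipliers goes back to Rosen [16]; for constraint-wise parametrizations see [9, 13, 15]. The number $\delta_j$ is the sine of the largest angle by which a positive definite matrix of condition number $\kappa_j$ turns a vector [11]. The example in Section 4 adapts Whitney's phenomenon [19], using sums of Cantor sets as in [10]. The matching upper estimate counts near-critical values, in the spirit of [20].

Section 2 contains the basic estimate. Section 3 establishes the threshold, Section 4 deals with almost all perturbations, and Section 5 draws a consequence for the LP-Newton method.

Some words on notation. Norms are Euclidean unless indicated otherwise, $\min$ and $\max$ of vectors are componentwise, and $e_i$ are the coordinate vectors. For $P\subset\{1,\dots,m\}$, the vector $y_P$ is $y$ with the entries outside $P$ replaced by zeros. At a solution $\bar u$ we write, as in [12],

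$$A_0^j=\{i\mid\bar\mu_i^j=w_i(\bar x)=0\}.$$

The class $C^{r,\tau}$ consists of mappings whose $r$th derivative is locally Hölder with exponent $\tau$. We use Sard's theorem in the form due to Bates [1]: if $G:\mathbb R^n\to\mathbb R^m$ is $C^1$ and, when $n>m$, also $C^{n-m,1}$, then the image of $\{y\mid\operatorname{rank}G'(y)<m\}$ has measure zero.

## 2 An estimate in the space of multipliers

The mapping $T_j=(f_j')^{-1}$ has a symmetric Jacobian with spectrum in $[1/\beta_j,1/\alpha_j]$. With $c_j=(1/\alpha_j+1/\beta_j)/2$, this gives

$$
\|T_j(y')-T_j(y)-c_j(y'-y)\|\le\delta_jc_j\|y'-y\|. \tag{2.1}
$$

For $z=(\mu^1,\dots,\mu^N,v)$ with $v\in\mathbb R^m$, define

$$
\Gamma(z)=v+\sum_jT_j(a^j-\mu^j),\qquad u(z)=\big((T_j(a^j-\mu^j))_j,\ \mu\big),
$$

$$
\mathcal C=\{z\ge0\mid\langle\mu^j,v\rangle=0\ \ \forall j\},\qquad \bar Z=\{z\in\mathcal C\mid\Gamma(z)=b\}.
$$

The mapping $u(\cdot)$ is Lipschitzian, and $\bar U=u(\bar Z)$.

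**Lemma 2.1** *For $z\in\mathcal C$ it holds that $\|\Phi(u(z))\|\le\sqrt N\|\Gamma(z)-b\|$. Conversely, for every $u=(x,\mu)$ there is $z=(\tilde\mu,v)\in\mathcal C$ with*

$$
\|u-u(z)\|+\|v-w(x)\|+\|\Gamma(z)-b\|\le C\|\Phi(u)\|,
$$

*where $C$ depends only on $N$, $m$ and the $\alpha_j$.*

**Proof.** At $u(z)$ we have $w=v+b-\Gamma(z)$, while $\min\{\mu^j,v\}=0$. This gives the first claim.

For the second, let $\rho=\|\Phi(u)\|_\infty$. If $w_i(x)>\rho$, then $|\mu_i^j|\le\rho$ for all $j$, and we set $\tilde\mu_i^j=0$ and $v_i=w_i(x)$. Otherwise $|w_i(x)|\le\rho$ and $\mu_i^j\ge-\rho$, and we set $\tilde\mu_i^j=\max\{0,\mu_i^j\}$ and $v_i=0$. Then $z\in\mathcal C$, and each entry of $z$ is within $\rho$ of the corresponding entry of $(\mu,w(x))$. It remains to use

$$
\|x^j-T_j(a^j-\tilde\mu^j)\|\le\|f_j'(x^j)+\tilde\mu^j-a^j\|/\alpha_j
$$

and $\Gamma(z)-b=v-w(x)+\sum_j(T_j(a^j-\tilde\mu^j)-x^j)$. ∎

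Thus, to prove (1.3) at $u(\bar z)$, it suffices to show that $\operatorname{dist}(z,\bar Z)=O(\|\Gamma(z)-b\|^\theta)$ as $z\to\bar z$ in $\mathcal C$. The next lemma corrects $z$ without confining it to one branch of $\mathcal C$.

**Lemma 2.2** *Let $1\le\ell\le k$ and $\Delta_\ell<1$, and set $L=(3+1/\min_jc_j)/(1-\Delta_\ell)$. Let $z\in\mathcal C$ and $r=\|\Gamma(z)-b\|$. Assume that either $\ell=k$, or for some player $j_0$ the set*

$$J=\{i\mid\max\{\mu_i^{j_0},v_i\}\le Lr\}$$

*has fewer than $\ell$ elements. Then $\operatorname{dist}(z,\bar Z)\le Lr$.*

**Proof.** If $\ell=k$, take $J=\{1,\dots,m\}$ and any $j_0$. Define $\lambda\in\mathbb R^m$ and weights $\omega_i^j\ge0$ with $\sum_j\omega_i^j=1$ as follows.

- For $i\in J$, let $\lambda_i=\sum_jc_j\mu_i^j$, and choose the weights so that $c_j\mu_i^j=\omega_i^j\lambda_i$.
- For $i\notin J$, let $\lambda_i=c_{j_0}\mu_i^{j_0}$ and $\omega_i^{j_0}=1$.

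Then $\min\{\lambda,v\}=0$, and the matrices $W_j=\operatorname{diag}(\omega^j)$ sum to $I$. We claim that

$$
\sum_j\delta_j\|W_jd\|\le\Delta_\ell\|d\|\qquad\forall d\in\mathbb R^m. \tag{2.2}
$$

The left-hand side is convex in the weights with $i\in J$, which range over a product of simplices. So it is enough to consider weights equal to $0$ or $1$. The $W_j$ are then projections onto mutually orthogonal subspaces. At most $\min\{k,|J|+1\}\le\ell$ of them are nonzero, and (2.2) follows from the Cauchy–Schwarz inequality.

Set $\mu^j(d)=\mu^j+W_jd/c_j$ and $G(d)=b-\sum_jT_j(a^j-\mu^j(d))$. By (2.1) and (2.2),

$$
\|G(d')-G(d)-(d'-d)\|\le\Delta_\ell\|d'-d\|. \tag{2.3}
$$

Hence $d\mapsto\max\{-\lambda,d-G(d)\}$ is a contraction. Its fixed point $d^*$ satisfies

$$
\min\{\lambda+d^*,G(d^*)\}=0,\qquad \|d^*\|\le\frac{\|\min\{\lambda,G(0)\}\|}{1-\Delta_\ell}\le\frac r{1-\Delta_\ell}, \tag{2.4}
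$$

where we used $G(0)=v+b-\Gamma(z)$.

Let $z^*=(\mu(d^*),G(d^*))$, so that $\Gamma(z^*)=b$. Since $\sum_j\|W_jd^*\|^2\le\|d^*\|^2$ and $\|G(d^*)-v\|\le2\|d^*\|+r$, we have $\|z^*-z\|\le Lr$.

It remains to check that $z^*\in\mathcal C$. If $i\in J$ or $j=j_0$, then $\mu_i^j(d^*)=\omega_i^j(\lambda_i+d_i^*)/c_j$. By (2.4), this is nonnegative and complementary to $G_i(d^*)\ge0$. If $i\notin J$ and $j\ne j_0$, then $\mu_i^j(d^*)=\mu_i^j\ge0$, which vanishes when $v_i>0$. When $v_i=0$, we have $\mu_i^{j_0}>Lr$, so $\mu_i^{j_0}(d^*)>0$ and $G_i(d^*)=0$. ∎

## 3 The threshold for error bounds and Lipschitz stability

**Theorem 3.1** *(a) If $\Delta_k<1$, then*

$$
\operatorname{dist}(u,\bar U)\le\frac{C}{1-\Delta_k}\|\Phi(u)\|\qquad\text{for all $u$ and all $\sigma$}, \tag{3.1}
$$

*where $C$ depends only on $N$, $m$, $\min_j\alpha_j$ and $\max_j\beta_j$.*

*(b) Let $\bar u\in\bar U$ and $\ell=\min\{k,\,1+\min_j|A_0^j|\}$. If $\Delta_\ell<1$, then (1.3) holds at $\bar u$ with $\theta=1$.*

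**Proof.** Part (a) follows from Lemmas 2.1 and 2.2 with $\ell=k$. For (b) we may assume that $\ell<k$. Choose $j_0$ with $|A_0^{j_0}|=\ell-1$, and let $\bar z=(\bar\mu,w(\bar x))$. As $z\to\bar z$ we have $r\to0$, so eventually $J\subset A_0^{j_0}$ and Lemma 2.2 applies. ∎

Since $\Phi$ is Lipschitzian in $\sigma$ uniformly in $u$, we can apply (3.1) to solutions corresponding to another parameter value. This gives a global, two-sided counterpart of [12, Corollary 3.1].

**Corollary 3.1** *If $\Delta_k<1$, then $\bar U(\cdot)$ is nonempty-valued and globally Lipschitzian in the Hausdorff distance.*

To construct examples, it is convenient to prescribe the inverse gradients. Let $\bar\mu^j\in\mathbb R^m$, and let $S_j=\Theta_j'$, where $\Theta_j\in C^2$ and $\|S_j'(\cdot)-I\|\le\delta<1$. With $\Theta_j^*$ the convex conjugate, put

$$
f_j(x^j)=\Theta_j^*(-x^j)-\langle\bar\mu^j,x^j\rangle .
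$$

This function has condition number at most $(1+\delta)/(1-\delta)$. By the inverse function theorem, it is as smooth as $\Theta_j$. Moreover,

$$
\Gamma(z)=v-\sum_jS_j(\xi^j),\qquad\text{where }\ \xi^j=\mu^j-\bar\mu^j-a^j. \tag{3.2}
$$

Let $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ for $t\le0$. Then $\varphi\in C^\infty$ and $0\le\varphi'\le1$.

We now show that both parts of Theorem 3.1 are sharp, including the strictness of the inequalities.

**Theorem 3.2** *Let $\kappa_1\ge\dots\ge\kappa_N\ge1$ and $\ell\le k$ be such that $\Delta_\ell\ge1$. Then there are $C^\infty$ costs with condition numbers at most $\kappa_j$, a parameter $\sigma$, and a solution $\bar u$ with $\min_j|A_0^j|=\ell-1$, at which (1.3) fails for every $\theta>0$.*

**Proof.** The unit vector $\eta=(\delta_1,\dots,\delta_\ell,0,\dots,0)/\Delta_\ell\in\mathbb R^m$ satisfies $\eta_j\le\delta_j<1$ for $j\le\ell$, and $\eta_1>0$. For $j\le\ell$, let $R_j$ be the Householder reflection exchanging $\eta$ and $e_j$. Set

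$$
M_j=I-\eta_jR_j,\ \ \bar\mu^j=e_j\quad(j\le\ell),\qquad\quad M_j=I,\ \ \bar\mu^j=0\quad(j>\ell).
$$

For $j\le\ell$, the symmetric matrix $M_j$ has eigenvalues $1\pm\eta_j$, and

$$
M_j\eta=\eta-\eta_je_j,\qquad M_je_j=e_j-\eta_j\eta. \tag{3.3}
$$

The vector $\zeta=\eta+e_1$ satisfies $M_1\zeta=(1-\eta_1)\zeta$ and $\|\zeta\|\le2$. Define

$$
S_1(\xi)=M_1\xi+\tfrac{\eta_1}2\varphi(\langle\zeta,\xi\rangle)\zeta,\qquad S_j(\xi)=M_j\xi\quad(j\ge2).
$$

These mappings are gradients. The nonlinear term raises the eigenvalue $1-\eta_1$ along $\zeta$ by at most $2\eta_1$ and changes nothing on $\zeta^\perp$. Hence $\|S_j'-I\|\le\delta_j$ for all $j$, as required.

Take $a^j=0$ and $b=e_{\ell+1}+\dots+e_m$. By (3.2), $\bar z=(\bar\mu,b)\in\bar Z$, and $\min_j|A_0^j|=\ell-1$ at $\bar u=u(\bar z)$.

Let $z\in\bar Z$ with $\|\mu-\bar\mu\|<1$. Then $\mu_i^i>0$, and so $v_i=0$, for $i\le\ell$. Taking the inner product of the equation $\Gamma(z)=b$ with $\eta$ and using (3.3), we obtain

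$$
0=\sum_j\sum_{i\ne j}\eta_i\mu_i^j+\tfrac{\eta_1}2(1+\eta_1)\varphi(\langle\zeta,\xi^1\rangle).
$$

All terms are nonnegative. Therefore $\langle\zeta,\xi^1\rangle\le0$ at every such solution.

For $t>0$, define $z(t)\in\mathcal C$ by $v=b$, $\xi^j=t\eta_je_j$ for $j\le\ell$, and $\xi^j=0$ for $j>\ell$. By (3.3),

$$\sum_jM_j\xi^j=t(\eta-\|\eta\|^2\eta)=0.$$

Put $t'=\langle\zeta,\xi^1\rangle=\eta_1(1+\eta_1)t$. Lemma 2.1 gives $\|\Phi(u(z(t)))\|=O(e^{-1/t'})$. On the other hand, $\operatorname{dist}(u(z(t)),\bar U)\ge t'/2$ for small $t$. ∎

**Remark 3.1** The point $u(z(t))$ solves (1.2) exactly when $b$ is replaced by $\Gamma(z(t))$. So upper Hölder stability under canonical perturbations also fails, for every exponent.

**Remark 3.2** The factor $1/(1-\Delta_k)$ in (3.1) has the right order, already for quadratic costs. Suppose that $k\ge2$, $\delta_2>0$ and $\Delta_k<1$. Repeat the construction with $\ell=k$, with $M_j=I-\delta_jR_j$ for $j\le k$, and without the nonlinear term. Solutions near $\bar z$ then satisfy $\sum_{j\le k}\eta_j\xi_j^j\le0$. At $z(t)$ this sum equals $t$, while $\|\Gamma(z(t))-b\|=(1-\Delta_k)t$. Hence any error bound constant is at least $1/(\sqrt N(1-\Delta_k))$.

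The next example shows that Theorem 3.1 cannot be obtained from piecewise constraint qualifications.

**Example 3.1** Let $N=m=2$, $\sigma=0$, $\bar\mu^1=\bar\mu^2=e_2$, and, for a small $\varepsilon>0$,

$$
S_1(\xi)=\xi+\varepsilon\varphi(\xi_1+\xi_2)(e_1+e_2),\qquad S_2(\xi)=\xi.
$$

Then $\Delta_2<1$, so (3.1) holds. At the solution $\bar z=(\bar\mu,0)$ we have $A_0^1=A_0^2=\{1\}$.

Consider the branch on which $v=0$ and $\mu\ge0$. Its points satisfy $\mu_1^1+\mu_1^2+\varepsilon\varphi(\xi_1^1+\xi_2^1)=0$, and hence $\xi_1^1+\xi_2^1\le0$. The point with $\xi^1=te_2$ and $\xi^2=-te_2$, $t>0$, is at distance at least $t/\sqrt2$ from the branch. Yet it violates the constraints of the branch by only $O(e^{-1/t})$. Thus no constraint qualification that implies an error bound holds for this branch. In particular, the rank condition of [12] fails.

There is a threshold for coupled costs as well. Let each $f_j$ depend on all of $x$, and replace $f_j'(x^j)$ in (1.2) and in $\Phi$ by $F_j(x)=\frac{\partial f_j}{\partial x^j}(x)$.

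**Proposition 3.1** *Let $F=(F_1,\dots,F_N)$ be strongly monotone with modulus $\alpha$ and Lipschitzian with constant $\beta$. If $\beta/\alpha<\sqrt{N/(N-1)}$, there is $C$ such that $\operatorname{dist}(u,\bar U)\le C\|\Phi(u)\|$ for all $u$ and $\sigma$. For every $\kappa>\sqrt{N/(N-1)}$, there is such a game with $C^\infty$ costs, $m=1$ and $\beta/\alpha<\kappa$, having a solution at which (1.3) fails for every $\theta>0$.*

**Proof.** Put $\delta=(1-\alpha^2/\beta^2)^{1/2}$. For $y=F(x)$ and $y'=F(x')$,

$$
\|\alpha(x'-x)-(y'-y)\|^2\le\|y'-y\|^2-\alpha^2\|x'-x\|^2\le\delta^2\|y'-y\|^2.
$$

In Section 2, replace $T_j(a^j-\mu^j)$ by the $j$th block of $F^{-1}(a-\mu)$. Lemma 2.1 remains valid because $F^{-1}$ is Lipschitzian. In the proof of Lemma 2.2, take $c_j=1/\alpha$ and $J=\{1,\dots,m\}$. Since $\sum_j\|W_jd\|^2\le\|d\|^2$, estimate (2.3) holds with $\delta\sqrt N<1$ in place of $\Delta_\ell$. The rest of that proof is unchanged, and the first claim follows.

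For the second, let $\mathbf 1=(1,\dots,1)\in\mathbb R^N$ and $\vartheta=\arcsin N^{-1/2}$. Let $M$ be the plane rotation through the angle $\vartheta$ for which $M^{\mathrm T}\mathbf 1=(\mathbf 1-e_1)/\cos\vartheta$. For a small $\varepsilon>0$, set

$$
S(\xi)=M\xi+\varepsilon\varphi(\xi_1)e_1,\qquad F(x)=-S^{-1}(-x)-e_1,
$$

and let $f_j$ be a smooth antiderivative of $F_j$ in the scalar variable $x^j$. As $\varepsilon\to0$, $F'$ tends to $M^{\mathrm T}$ uniformly, so we may take $\beta/\alpha$ arbitrarily close to $1/\cos\vartheta=\sqrt{N/(N-1)}$.

Let $\sigma=0$. The equation $F(x)+\mu=0$ means that $x=-S(\mu-e_1)$, and then

$$
w(x)=\frac1{\cos\vartheta}\sum_{j\ge2}\mu^j+\varepsilon\varphi(\mu^1-1).
$$

So $\mu=e_1$ gives a solution, and every solution has $\mu^1\le1$. But the residual at the point corresponding to $\mu=(1+t)e_1$ is $O(e^{-1/t})$. ∎

## 4 Error bounds for almost all perturbations

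We return to (1.1). Fix $s$ with $2\le s\le k$, and let $p=N(m-s+1)$ and $q=p-m+1$, as in (1.4). Then $q\ge1$, with equality only when $N=m=s$.

**Theorem 4.1** *Let $\kappa_j<K_{s-1}$ for all $j$ (for $s=2$ this is no restriction), and fix $a^1,\dots,a^N$. For almost every $b$, the error bound (1.3) holds at every solution with every $\theta<1/q$. If in addition all $f_j$ are of class $C^{q,1}$, then for almost every $b$ it holds at every solution with $\theta=1$.*

**Proof.** We have $\Delta_{s-1}<1$. Let $\mathcal D$ consist of those $z\in\mathcal C$ for which every player $j$ has at least $s-1$ indices $i$ with $\mu_i^j=v_i=0$. If $z\in\mathcal D$ and $v$ has $n$ positive entries, then $z$ has at most $N(m-s+1-n)+n\le p$ positive entries. Thus $\mathcal D$ lies in a union of coordinate subspaces of dimension at most $p$.

*The smooth case.* At solutions outside $\mathcal D$, Theorem 3.1(b) applies. The mapping $\Gamma$ is $C^1$ and $C^{q-1,1}$, and $p-m=q-1$. By the Sard–Bates theorem, almost every $b$ is a regular value of the restriction of $\Gamma$ to each coordinate subspace of dimension at most $p$.

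For such $b$ and for $\bar z\in\bar Z\cap\mathcal D$, the derivative of $\Gamma$ with respect to the positive entries of $\bar z$ is surjective. By the implicit function theorem, any $z\in\mathcal C$ near $\bar z$ can be made to satisfy $\Gamma=b$ by changing only these entries, by $O(\|\Gamma(z)-b\|)$. They remain positive, so the new point lies in $\bar Z$.

*The general case.* Fix $\gamma>q$ and $\rho>0$. The set $\mathcal C$ is the union of the orthants

$$
\mathcal C_A=\{z\ge0\mid v_A=0,\ \mu^j=\mu_A^j\ \ \forall j\},\qquad A\subset\{1,\dots,m\}.
$$

Divide each orthant into closed grid cubes of side $h=2^{-n}$. Call a cube *marked* if it meets the ball $\|z\|\le\rho$ and contains a point within $\infty$-norm distance $h$ of $\mathcal D$. There are $O(h^{-p})$ marked cubes. For a marked cube $Q$, let

$$
B_Q=\{b\notin\Gamma(Q)\mid\operatorname{dist}(b,\Gamma(Q))\le h^\gamma\}.
$$

We claim that $B_Q$ has measure $O(h^{\gamma+m-1})$, uniformly in $Q$.

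Let $Q\subset\mathcal C_A$, and consider the coordinates $y=\mu^1+v\in\mathbb R^m$. On $\mathcal C_A$, the mapping $\Gamma$ is the sum of

$$\Gamma_A(y)=y-y_A+T_1(a^1-y_A)$$

and a function of $\mu^2,\dots,\mu^N$. Since $T_1$ is strongly monotone and Lipschitzian, $\Gamma_A$ is a bi-Lipschitzian $C^1$ bijection of $\mathbb R^m$. Let $Q'$ be the projection of $Q$ onto the $y$-coordinates, let $y^0$ be its center, and put $\Lambda=\Gamma_A'(y^0)$.

Given $b\in B_Q$, take $z\in Q$ with $\|\Gamma(z)-b\|\le h^\gamma$. Choose $d\in\{-1,1\}^m$ with $d_i(y_i^0-y_i)\ge0$ for all $i$. Keep $\mu^2,\dots,\mu^N$ fixed. For $0\le t\le h/4$, the equation $\Gamma=b+t\Lambda d$ has a solution $y(t)$ with

$$
\|y(t)-y-td\|\le O(h^\gamma)+o(1)\,t\qquad(h\to0).
$$

This estimate is uniform, because $\Gamma_A'$ is uniformly continuous on bounded sets. Hence there is $C_1$ such that, for small $h$, the error is at most $t/2$ whenever $C_1h^\gamma\le t\le h/4$. Each $y_i$ then moves in the direction $d_i$ by at most $h/2$, so $y(t)\in Q'$. We have shown that

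$$
b\notin\Gamma(Q),\qquad b+t\Lambda d\in\Gamma(Q)\quad\forall t\in[C_1h^\gamma,h/4]. \tag{4.1}
$$

For fixed $d$, the set of all $b$ satisfying (4.1) is Borel and has diameter $O(h)$. No two of its points differ by $t\Lambda d$ with $t$ in the stated range. So its intersection with any line parallel to $\Lambda d$ is covered by $O(1)$ intervals of length $O(h^\gamma)$. Fubini's theorem and summation over the $2^m$ choices of $d$ prove the claim.

The union of the sets $B_Q$ at level $n$ therefore has measure $O(2^{-n(\gamma-q)})$. By the Borel–Cantelli lemma, almost every $b$ belongs to only finitely many of these unions.

Fix such $b$. Let $z\in\mathcal C$ satisfy $\|z\|\le\rho$, with $r=\|\Gamma(z)-b\|>0$ small. Choose $h=2^{-n}$ with $(h/2)^\gamma<r\le h^\gamma$. Since $\gamma>1$, we have $Lr\le h$, where $L$ is the constant of Lemma 2.2 for $\ell=s-1$.

If that lemma applies, then $\operatorname{dist}(z,\bar Z)\le h$. Otherwise every player has at least $s-1$ indices with $\max\{\mu_i^j,v_i\}\le h$. Then $z$ lies in a marked cube $Q$, and $b\notin B_Q$ forces $b\in\Gamma(Q)$. In both cases,

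$$\operatorname{dist}(z,\bar Z)=O(h)=O(r^{1/\gamma}).$$

To finish, let $\gamma\downarrow q$ and $\rho\to\infty$ along sequences. ∎

When $q\ge2$ and the condition numbers may exceed $K_s$, neither the exponent nor the order of smoothness can be improved.

**Theorem 4.2** *Let $q\ge2$ and $\kappa>K_s$. There are costs with condition numbers less than $\kappa$, of class $C^{q,\tau}$ for every $\tau<1$, and a neighborhood $\Sigma$ of zero, with the following property. For every $\sigma\in\Sigma$, system (1.2) has a solution at which (1.3) fails for all $\theta>1/q$.*

**Proof.** *Step 1: the linear part.* Put $\delta=(\kappa-1)/(\kappa+1)>1/\sqrt s$ and

$$P_j=\{\min\{j,s\}\}\cup\{s+1,\dots,m\}.$$

These sets cover $\{1,\dots,m\}$. Let $\eta$ be the unit vector proportional to $(1,\dots,1,\varepsilon_1,\dots,\varepsilon_1)$, with $s$ ones. The number $\chi=\|\eta_{P_j}\|$ does not depend on $j$, and we fix $\varepsilon_1>0$ so small that $\chi<\delta$. Let $R_j$ be the Householder reflection exchanging $\eta$ and $\eta_{P_j}/\chi$, and set

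$$
M_j=I-\chi R_j+\varepsilon_2(I-\eta\eta^{\mathrm T}).
$$

Then $M_j\eta=\eta-\eta_{P_j}$, so $M_je_i\in\eta^\perp$ for $i\in P_j$.

There are $p$ pairs $(j,i)$ with $i\in P_j$. Call the $m-1$ pairs $(\min\{i,s\},i)$, $i<m$, *basic*. Since $\eta_m\ne0$, the vectors $(I-\eta\eta^{\mathrm T})e_i$, $i<m$, form a basis of $\eta^\perp$. So the determinant in $\eta^\perp$ of the basic columns $M_je_i$ is a polynomial in $\varepsilon_2$ with nonzero leading coefficient. Fix a small $\varepsilon_2$ such that these columns form a basis of $\eta^\perp$ and $\|M_j-I\|<\delta$ for all $j$. List the other $q$ pairs as $(j_l,i_l)$, $l=1,\dots,q$.

*Step 2: a function of one variable.* Construct a Cantor set $\mathcal K$ as follows. The interval of level $0$ is $[0,1]$. Each interval of level $n$ has length $2^{-n}/(n+1)$. Removing its central open gap, of length

$$g_n=\frac{2^{-n}}{(n+1)(n+2)},$$

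leaves its left and right children, of level $n+1$. Choose $\phi_n\in C^\infty(\mathbb R)$ such that:

- $\phi_n=0$ on the left child and $\phi_n=2^{-q}$ on the right child of each interval of level $n$;
- $\phi_n(c+yg_n/4)=2+ny^2$ for $|y|\le1$, where $c$ is the midpoint of any such interval;
- $\phi_n=0$ at points farther than $g_n/8$ from all these intervals.

Regions with different prescriptions are at least $g_n/8$ apart. Standard cutoff functions therefore give $|\phi_n^{(i)}|\le C_i(n+2)g_n^{-i}$ for all $i\ge0$, with $C_i$ independent of $n$. Set

$$\psi=\sum_{n\ge0}2^{-qn}\phi_n.$$

The $C^{q-1,\tau}$-norm of the $n$th term is $O((n+2)2^{-qn}g_n^{-(q-1+\tau)})$, which is summable for $\tau<1$. So $\psi\in C^{q-1,\tau}$ for all $\tau<1$, and $\psi'$ is bounded.

On $\mathcal K$ we have $\psi=\sum_n\omega_n2^{-q(n+1)}$, where $\omega_n\in\{0,1\}$ records the choice of child at level $n$. Expansion in base $2^q$ shows that $\sum_l2^{l-1}\psi(t_l)$ takes every value in $[0,1]$ on $\mathcal K^q$. For $\varepsilon>0$, put

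$$
\psi_l=\varepsilon\Big(2^{l-1}\psi-\frac1{2q}\Big),\qquad E(t)=\sum_{l=1}^q\psi_l(t_l).
$$

Then $E(\mathcal K^q)=[-\varepsilon/2,\varepsilon/2]$.

Given $\bar t\in\mathcal K^q$, let $t_l^n$ be the midpoint of the interval of level $n$ containing $\bar t_l$. The functions $\phi_{n'}$ with $n'<n$ are constant on that interval. Those with $n'>n$ vanish on the middle half of its gap. Hence, for $|y|\le1$,

$$
1+ny^2\le2^{qn}\big(\psi(t_l^n+yg_n/4)-\psi(\bar t_l)\big)\le2+ny^2.
$$

The cubes $\Pi_n=\{t\mid\|t-t^n\|_\infty\le g_n/4\}$ converge to $\bar t$, and we obtain

$$
\begin{gathered}
E>E(\bar t)\ \text{ on }\Pi_n,\qquad E\ge E(\bar t)+\varepsilon n2^{-qn}\ \text{ on }\partial\Pi_n,\\
E(t^n)-E(\bar t)=O(2^{-qn}).
\end{gathered}\tag{4.2}
$$

*Step 3: the game.* Define the gradient mappings

$$
S_j(\xi)=M_j\xi+\sum_{l:\,j_l=j}\frac{\psi_l(\xi_{i_l})}{\eta_{i_l}}\,e_{i_l},
$$

with $\varepsilon$ so small that $\sup\|S_j'-I\|<\delta$. Let $\bar\mu_i^j=\bar c$ for $i\in P_j$ and $\bar\mu_i^j=0$ otherwise, where $\bar c$ is chosen below. The resulting costs have the required smoothness and condition numbers.

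Write $t_l=\xi_{i_l}^{j_l}$. For any $z$ with $v=0$, (3.2) gives

$$
\langle\eta,b-\Gamma(z)\rangle=\sum_j\sum_{i\notin P_j}\eta_i\mu_i^j+E(t)-\nu(\sigma), \tag{4.3}
$$

where $\nu(\sigma)=\sum_j\sum_{i\notin P_j}\eta_ia_i^j-\langle\eta,b\rangle$. Let $\Sigma=\{\sigma\mid\|\sigma\|<1,\ |\nu(\sigma)|<\varepsilon/2\}$.

For $\sigma\in\Sigma$ and $t\in[0,1]^q$, define $z(t)$ as follows. Take $v=0$, $\mu_i^j=0$ for $i\notin P_j$, and $\xi_{i_l}^{j_l}=t_l$. Choose the basic entries of $\xi$ so that $b-\Gamma(z(t))$ is a multiple of $\eta$.

The basic entries enter $\Gamma$ linearly, through a basis of $\eta^\perp$. They are therefore uniquely determined, continuous in $t$, and bounded independently of $t$, $\sigma$ and $\bar c$. Fix $\bar c$ so large that always $\mu_i^j\ge1$ for $i\in P_j$. Then $z(t)\in\mathcal C$, and

$$
\|\Gamma(z(t))-b\|=|E(t)-\nu(\sigma)|. \tag{4.4}
$$

*Step 4: failure of the error bound.* Given $\sigma\in\Sigma$, choose $\bar t\in\mathcal K^q$ with $E(\bar t)=\nu(\sigma)$. Then $\bar u=u(z(\bar t))$ is a solution, and $u^n=u(z(t^n))\to\bar u$. By (4.2), (4.4) and Lemma 2.1,

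$$\|\Phi(u^n)\|=O(2^{-qn}).$$

A solution within distance $g_n/4$ of $u^n$ would have $\mu_i^j>0$ for all $i\in P_j$, and hence $v=0$. It would also have $t\in\Pi_n$. The right-hand side of (4.3) would then be positive, which is impossible. Thus $\operatorname{dist}(u^n,\bar U)\ge g_n/4$. Finally, $g_n2^{\theta qn}\to\infty$ for $\theta>1/q$. ∎

**Example 4.1** For four players and four resources, $K_4=3$, $K_3=2+\sqrt3$ and $K_2=3+2\sqrt2$. Theorems 3.1, 3.2, 4.1 and 4.2 give the following guarantees, at all solutions, for the class of $C^2$ costs with condition numbers less than $\kappa$.

| Range of $\kappa$ | Exponent for every $b$ | Supremum of exponents for almost every $b$ | Smoothness giving $\theta=1$ for almost every $b$ |
|---|---|---|---|
| $1<\kappa\le3$ | $1$, globally | $1$ | $C^2$ |
| $3<\kappa\le2+\sqrt3$ | none | $1$ | $C^2$ |
| $2+\sqrt3<\kappa\le3+2\sqrt2$ | none | $1/5$ | $C^{5,1}$ |
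| $\kappa>3+2\sqrt2$ | none | $1/9$ | $C^{9,1}$ |

## 5 The LP-Newton method

In [12, Section 4], the LP-Newton method of [5] is applied to the constrained equation $\Psi(u,v)=0$, $(u,v)\in\Omega$. For (1.1),

$$
\Psi(u,v)=\Big((f_j'(x^j)+\mu^j-a^j)_j,\ \ v-w(x),\ \ (\min\{\mu^j,v\})_j\Big),\qquad \Omega=\{(u,v)\mid\mu\ge0,\ v\ge0\}.
$$

At an iterate $(u,v)\in\Omega$, let $H$ be the Jacobian of an active smooth piece of $\Psi$. The step $d$ is obtained from

$$
\begin{array}{ll}
\text{minimize}_{(d,\gamma)}&\gamma\\
\text{subject to}&\|\Psi(u,v)+Hd\|_\infty\le\gamma\|\Psi(u,v)\|_\infty^2,\\
&\|d\|_\infty\le\gamma\|\Psi(u,v)\|_\infty,\qquad (u,v)+d\in\Omega.
\end{array}\tag{5.1}
$$

Under the rank condition and $C^{2,1}$ smoothness, the method converges locally and quadratically [12, Theorem 4.1]. In the games of Theorem 4.2, it need not approach a solution at all.

**Proposition 5.1** *Consider the game constructed in Theorem 4.2, any $\sigma\in\Sigma$, and the corresponding solution $\bar u$. Every neighborhood of $(\bar u,0)$ contains a local minimizer of $\|\Psi\|_\infty$ on $\Omega$ at which $\Psi\ne0$. At such a point, the step $d=0$ is optimal in (5.1) for every admissible $H$.*

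**Proof.** We keep the notation of that proof, and write $t(u)$ for the vector $(\xi_{i_l}^{j_l})_l$ computed from the multipliers of $u$. We first show that there are $\rho>0$ and $C$, independent of $n$, such that

$$
E(t(u))-E(\bar t)+\|u-u(z(t(u)))\|\le C\|\Phi(u)\| \tag{5.2}
$$

whenever $\|u-\bar u\|\le\rho$ and $t(u)\in\Pi_n$.

For small $\rho$ we have $\mu_i^j>\|\Phi(u)\|_\infty$ for all $i\in P_j$. The point $z$ constructed in Lemma 2.1 then has $v=0$ and retains these multipliers. In (4.3), the left-hand side is $O(\|\Phi(u)\|)$. On the right, $E(t)-\nu(\sigma)$ and all the other terms are nonnegative. So $E(t)-E(\bar t)$ and the multipliers of $z$ with $i\notin P_j$ are $O(\|\Phi(u)\|)$. By (4.4), so is $\Gamma(z)-\Gamma(z(t))$. Independence of the basic columns now gives $z-z(t)=O(\|\Phi(u)\|)$, which proves (5.2).

Minimize $\|\Psi\|_\infty$ over the set

$$\{(u,v)\in\Omega\mid\|u-\bar u\|\le\rho,\ t(u)\in\Pi_n\}.$$

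For large $n$ this set contains $(u^n,0)$, and the level sets of $\|\Psi\|_\infty$ in it are compact. So there is a minimizer $(\hat u^n,\hat v^n)$, with residual $O(2^{-qn})$.

Note that $\|\Phi(u)\|=O(\|\Psi(u,v)\|)$. By (4.2) and (5.2), the minimal residual is nonzero, $\hat u^n\to\bar u$, and $t(\hat u^n)\notin\partial\Pi_n$ for large $n$. Also $\hat v^n\to w(\bar x)=0$. Thus, for large $n$, $(\hat u^n,\hat v^n)$ is a local minimizer on $\Omega$.

Let $\tilde\Psi$ be a smooth piece active at this point, with Jacobian $H$. On $\Omega$ we have $|\Psi|\le|\tilde\Psi|$ componentwise, so the point also locally minimizes $\|\tilde\Psi\|_\infty$ on $\Omega$. By convexity of $\Omega$ and of the norm, a feasible $d$ with $\|\Psi+Hd\|_\infty<\|\Psi\|_\infty$ would be a feasible descent direction for $\|\tilde\Psi\|_\infty$. Hence no such $d$ exists, and every feasible $\gamma$ in (5.1) is at least $1/\|\Psi\|_\infty$. This value is attained with $d=0$. ∎

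**Remark 5.1** For two players and $m\ge4$, we have $q=m-1\ge3$, so these games have the smoothness required in [12, Theorem 4.1]. The rank condition there consequently cannot be replaced by strong convexity, separability and a small random canonical perturbation, even all together. We do not know whether (5.1) converges quadratically whenever $\Delta_k<1$ and the costs are $C^{2,1}$. The analysis in [8] needs error bounds for the individual branches, and Example 3.1 shows that branches can lack them.
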